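# Trajectory Alignment with Bounded Memory: A Square-Root Law for Escaping NP-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct trajectory alignment asks for a policy that maximizes the probability of generating one of $M$ expert-labeled trajectories. Li, Liu and Yang showed that finding the best Markov policy is NP-hard. The difficulty comes from forgetting: with $M$ memory states, dynamic programming gives a controller at least as good as every Markov policy. This paper asks how much of that memory an efficient planner needs.

For every Markov decision process (MDP) and every horizon, we show that $\tilde O(\sqrt{M/\varepsilon})$ memory states suffice to come within $\varepsilon$ of the best Markov policy, with quasi-polynomial planning time. Both resources are essentially optimal. Under the randomized Exponential Time Hypothesis, even memory $M^{0.99}$ requires time $M^{(\log M)^{1-o(1)}}$. Under a planted constraint satisfaction hypothesis, no quasi-polynomial planner achieves memory $M^{0.49}$. More generally, the threshold for competing with $m_0$ memory states is $\sqrt{m_0M}$. With unknown dynamics, $\tilde O(M/\varepsilon^2)$ episodes give the same guarantee.

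## 1 Introduction

A list of acceptable trajectories is a simple way to specify a task without designing rewards. Li et al. [2025] formalized this as *direct trajectory alignment*. Two trajectories conflict if they take different actions in the same state at the same time. The best deterministic Markov policy corresponds to a maximum-weight independent set in the resulting conflict graph. They proved NP-hardness and gave efficient algorithms for two cases: trajectories of non-negligible probability, and tree-structured MDPs.

Many conflicts, however, exist only because the policy has forgotten how it reached the current state. A policy that stores its position in the prefix tree of the $M$ trajectories turns any instance into a tree instance. So planning is NP-hard with one memory state and easy with $M$. This raises a question about the range in between:

> *How many memory states must a planner be allowed before it can efficiently match the best Markov policy?*

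A solution with one state always exists, so the extra memory serves only to reduce computation. We find two thresholds. Polynomial-time planners need essentially all $\log M$ bits of memory, and quasi-polynomial planners need half of them. For fixed $\gamma>0$ and a small enough constant additive error, the picture is as follows.

| Memory states $m$ | Planning time |
|---|---|
| $m\ge M$ | polynomial |
| $M^{1/2+\gamma}\le m\le M^{1-\gamma}$ | $M^{O(\log M)}$ suffices; $M^{(\log M)^{1-o(1)}}$ is necessary under randomized ETH |
| $m\le M^{1/2-\gamma}$ | not quasi-polynomial under Hypothesis 1 |

**Our Contributions**

- **Hardness that survives memory.** We prove both lower bounds in the table, with horizon at most four. With inverse-polynomial error, the problem remains NP-hard under randomized reductions even with $M^{1-\gamma}$ memory states (Theorems 1 and 2).
- **A square-root planner.** *Replay Planning* competes with every controller that has $m_0$ states, using $\tilde O(\sqrt{m_0M/\varepsilon})$ states. It needs no structural assumption, and its memory does not depend on the horizon or on the numbers of states and actions (Theorem 3).
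- **Unknown dynamics.** The same guarantee can be learned from a number of episodes that is optimal up to a logarithmic factor (Theorem 4).

**Related work** Three lines of work are closest. We know of no earlier sublinear memory guarantee for efficient planning in general direct trajectory alignment.

**Planning with memory** Imperfect recall makes one-player problems NP-hard [Koller and Megiddo, 1992], and state augmentation is the standard treatment of non-Markovian rewards [Bacchus et al., 1996]. Bovy et al. [2026] show that larger controllers can lower planning complexity in multi-environment models. Rohwedder and Zenklusen [2026] round a Sherali–Adams-type program to obtain compact policies for submodular MDPs. Their guarantees are multiplicative and rely on submodularity.

**Free games and rounding** Two-prover games with independent questions can be approximated in quasi-polynomial time, and birthday repetition shows that this is nearly optimal [Aaronson et al., 2014]. Theorem 1 borrows the birthday idea. Our planner uses the information chain rule as in correlation rounding [Barak et al., 2011, Brandão and Harrow, 2013], and rejection sampling from a shared pool as in communication compression [Harsha et al., 2010]. The new step is to show that one compression per trajectory, at an adaptively chosen time, gives square-root memory at any horizon.

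**Proofs with leakage** Memory can be viewed as a message from an earlier prover to a later one. Asadi et al. [2026] use low-soundness probabilistically checkable proofs (PCPs) to tolerate such leakage, by a union bound over messages that we also use. Our bounds additionally need the leakage to match the logarithm of the instance size, with the sharp constants $1$ and $1/2$.

## 2 Problem Formulation

An instance consists of a finite MDP $(\mathcal S,\mathcal A,\mathbb P,H,\mu)$ and a set $\mathcal T_{\rm sel}$ of $M\ge2$ distinct trajectories, which we call *listed*. Probabilities are rational, and $I$ denotes the input length. The weight of $\tau=(s_1,a_1,\dots,s_H,a_H)$ is
$$p(\tau)=\mu(s_1)\prod_{h<H}\mathbb P_h(s_{h+1}\mid s_h,a_h).$$

**Definition 1 (Controller).** An *$m$-controller* $\pi$ keeps a memory state $c_h\in[m]$ and acts by
$$c_1=f_0(s_1),\qquad a_h=\pi_h(s_h,c_h),\qquad c_{h+1}=f_h(c_h,s_h,s_{h+1}).$$
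It *follows* $\tau$ if it plays the actions of $\tau$ when shown the states of $\tau$. Its value $V(\pi)$ is the total weight of the listed trajectories it follows. Equivalently, $V(\pi)$ is the probability of generating a listed trajectory. Let $\mathrm{OPT}_m$ be the largest value of an $m$-controller.

The memory update reads the observed transition, as in reward machines [Toro Icarte et al., 2022]. The objective of Li et al. [2025] is $\mathrm{OPT}_1$.

**Definition 2 (Planner).** An *$(m_0,m,\varepsilon)$-planner* outputs, with probability at least $2/3$, a controller with at most $m$ states and value at least $\mathrm{OPT}_{m_0}-\varepsilon$. The parameters may depend on $M$.

**Definition 3 (Compatible Set).** A set of trajectories is *compatible* if no two of them first differ at an action.

A set is compatible exactly when one deterministic history-dependent policy follows all its members. Its total weight is therefore at most one. Backward induction on the prefix tree finds the heaviest compatible subset of $\mathcal T_{\rm sel}$. An $M$-controller follows this subset by storing the current prefix.

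**Remark.** The benchmark must have bounded memory. Suppose $M$ equally likely initial states lead to one common state, where each demands a different action. Then $\mathrm{OPT}_m=m/M$ for $m\le M$.

**Notation** We write $[n]=\{1,\dots,n\}$ and $p(S)=\sum_{\tau\in S}p(\tau)$. Memory bounds are rounded down, and $\tilde O$ hides logarithmic factors. Quasi-polynomial time means $2^{(\log I)^{O(1)}}$.

## 3 Hardness of Direct Trajectory Alignment with Bounded Memory

The randomized Exponential Time Hypothesis (ETH) says that 3SAT on formulas of size $n$ has no bounded-error algorithm running in time $2^{o(n)}$.

**Theorem 1.** *Fix $\gamma\in(0,1)$. The following hold already for $H=3$.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no $(1,M^{1-\gamma},M^{-\gamma})$-planner runs in polynomial time. Under randomized ETH, none runs in quasi-polynomial time.*

*(b) Under randomized ETH, there is a constant $\varepsilon>0$ such that no $(1,M^{1-\gamma},\varepsilon)$-planner runs in time $M^{(\log M)^c}\,\mathrm{poly}(I)$ for any constant $c<1$.*

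**Remark.** The agent makes a claim about a few PCP constraints, passes through one bottleneck state, and is then questioned about the proof. Each memory state at the bottleneck encodes one candidate proof. A PCP with few accepting views keeps $M$ close to the number of candidates needed to cheat. The proof is in Appendix A.2.

The second threshold uses an average-case assumption. A *scope* is an ordered tuple of $k$ distinct elements of $[n]$. Fix a distribution $Q$ on $\{0,1\}^k$ and a secret $\phi\in\{0,1\}^n$. A *planted sample* is a pair $(v,\phi|_v\oplus y)$, where $v$ is a uniform scope and $y\sim\frac12Q+\frac12\mathrm{Unif}$. In a *null sample*, the second component is uniform and independent of $v$. We call $Q$ *$r$-wise uniform* if every $r$ of its coordinates are jointly uniform.

**Hypothesis 1 (Noisy Planted CSP).** For every $C$ there is an $r$ with the following property. For every fixed $k\ge r$ and every $r$-wise uniform $Q$, no randomized algorithm with $n^C$ samples and time $2^{(\log n)^{O(1)}}$ distinguishes planted from null samples with success probability $2/3$ for every secret.

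Feldman et al. [2015, Conjecture 1.5] conjecture the polynomial-time version, with the sharp sample exponent. Hypothesis 1 strengthens the time bound and drops the sharp exponent. It is supported by their statistical-query lower bounds and by the sum-of-squares lower bounds of Kothari et al. [2017].

**Theorem 2.** *Assume Hypothesis 1, and fix $\alpha\in[0,1)$ and $\gamma>0$. There is a constant $\varepsilon>0$ such that no $(M^\alpha,M^{(1+\alpha)/2-\gamma},\varepsilon)$-planner runs in quasi-polynomial time, already for $H=4$.*

**Remark.** The construction has two bottlenecks in series. When $\alpha=0$, each merges about $m$ branches, so $M\approx m^2$. The proof is in Appendix A.3.

## 4 Replay Planning with Known Model

The controller remembers its whole history until too many histories meet in one state. It then exchanges the history for a *token*, which is a continuation shared by many histories. A linear program ensures that good tokens exist.

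A *prefix* $u=(s_1,a_1,\dots,s_h)$ is an initial segment of a listed trajectory that ends in a state. It ends at the *node* $v=(h,s_h)$, and its weight $p(u)$ is defined as for trajectories. Let $\Sigma_v$ be the set of tails $\sigma=(s_h,a_h,\dots,s_H,a_H)$ of listed trajectories through $v$. Let $q(\sigma)$ be the product of the transition probabilities along $\sigma$. Joining $u$ and $\sigma$ at their common state gives
$$p(u\sigma)=p(u)q(\sigma).$$
Compatibility is defined for tails as in Definition 3. Every compatible $S\subseteq\Sigma_v$ has $q(S)\le1$.

**Definition 4 (Flow).** A *flow of mass $\lambda$* on $\mathcal T_{\rm sel}$ or $\Sigma_v$ is a nonnegative function $r$ on the initial segments of its members. It equals $\lambda$ on segments consisting of one state. For each segment $\nu$ ending in a state, it satisfies
$$\sum_a r(\nu a)\le r(\nu),\qquad r(\nu as')=r(\nu a).$$

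This is the sequence form of Koller et al. [1996]. To *round* a flow of positive mass, visit each such $\nu$ with $r(\nu)>0$ independently. Pick action $a$ with probability $r(\nu a)/r(\nu)$, and no action with the remaining probability. A segment is *selected* if all its actions were picked. Each segment $\nu$ is selected with probability $r(\nu)/\lambda$, and the selected complete paths are compatible.

**The replay program.** Imagine restarting a controller $k$ times from node $v$ with the same memory state. Each run produces a tail in $\Sigma_v$ or a failure $\bot$. Put $\Omega_v=\Sigma_v\cup\{\bot\}$. The program maximizes $\sum_{\tau}p(\tau)x(\tau)$ subject to three groups of constraints.

- **(L1)** $x$ is a flow of mass $1$ on $\mathcal T_{\rm sel}$.
- **(L2)** Each node $v$ has a probability distribution $Y_v$ on $\Omega_v^k$. For $0\le j<k$ and $\omega\in\Omega_v^j$, there is a flow $r_{v,\omega}$ on $\Sigma_v$ of mass $Y_v(\omega)$ with
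$$Y_v(\omega,\sigma)=q(\sigma)\,r_{v,\omega}(\sigma)\qquad(\sigma\in\Sigma_v).$$
On shorter sequences, $Y_v$ denotes the marginal of the first coordinates.
- **(L3)** Each prefix $u$ ending at $v$ has a measure $Y_u$ on $\Omega_v^k$ of total mass $x(u)$, with $0\le Y_u\le m_0Y_v$ pointwise and
$$Y_u(\omega_j=\sigma)=q(\sigma)\,x(u\sigma)\qquad(j\in[k],\ u\sigma\in\mathcal T_{\rm sel}).$$

All constraints are linear, and the program has size $(M+1)^k\,\mathrm{poly}(I,k)$. We use the parameters
$$\delta=\frac\varepsilon4,\qquad k=\Big\lceil\frac{\ln(m_0M/\delta)}{2\delta^2}\Big\rceil,\qquad \Lambda=1+\Big\lfloor\log_2\frac M\delta\Big\rfloor,$$
$$R=\sqrt{\frac{6m_0M\ln(1/\delta)}\delta},\qquad g=\lceil R/\Lambda\rceil .$$

**Algorithm 1** REPLAY PLANNING

**Require:** An instance, $m_0\le M$, and $\varepsilon\in(0,1]$.
**Ensure:** A controller $\pi$.

1. **Solve.** Solve the replay program and call its value $\mathrm{LP}$. Let $\mathcal T^+=\{\tau:p(\tau)x(\tau)\ge\delta/M\}$. The *class* of a prefix $u$ of $\mathcal T^+$ is the pair $(\xi,\beta)$ obtained by rounding $x(u)$ and $p(u)$ up to powers of two.
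2. **Group.** Round $x$, then process $h=1,\dots,H$ in order. A prefix of $\mathcal T^+$ ending at step $h$ is *live* if it is selected and none of its shorter prefixes was released. If at least $g$ live prefixes share a node and a class, all live prefixes with that node and class form a *group* and are *released*.
3. **Draw tokens.** For a group at node $v$ with class $(\xi,\beta)$, draw $L=\lceil 2m_0\ln(1/\delta)/\xi\rceil$ independent tokens $(\omega,S)$. To draw one, sample $\omega\sim Y_v$ and a uniform $j\in[k]$, and round $r_{v,\omega_{<j}}$. Let $S$ contain the selected tails with $q(\sigma)\ge\delta/(M\xi\beta)$.
4. **Assign tokens.** Each $u$ in the group accepts each token independently with probability $Y_u(\omega)/(m_0Y_v(\omega))$. It takes the first accepted token, whose set we call $S_u$. If it accepts none, $S_u=\emptyset$.
5. **Build $\pi$.** At a live unreleased prefix, play the action picked in step 2. On reaching a released prefix $u$, forget $u$, remember its token, and follow the tails in $S_u$. Act arbitrarily in all other situations.
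6. **Check.** Return $\pi$ if $V(\pi)\ge\mathrm{LP}-\varepsilon$. Otherwise repeat from step 2.

**Theorem 3.** *On every instance, Algorithm 1 returns a controller of value at least $\mathrm{OPT}_{m_0}-\varepsilon$ with at most*
$$2R\Lambda=O\Big(\sqrt{m_0M\,\varepsilon^{-1}\log(2/\varepsilon)}\;\log(M/\varepsilon)\Big)$$
*memory states. Its expected running time is $M^{O(\varepsilon^{-2}\log(M/\varepsilon))}\,\mathrm{poly}(I)$.*

**Remark.** The square root comes from a cancellation. Take $m_0=1$ and ignore $\varepsilon$ and logarithms. A group needs $1/\xi$ tokens, each with at most $M\xi\beta$ tails, so it costs $M\beta$ states whatever $\xi$ is. It also uses up probability mass of order at least $g\beta$. All groups, over all time steps, therefore cost $M/g$ states. Unreleased prefixes cost $g$ more. The proof is in Appendix A.4.

## 5 Replay Planning with Unknown Model

Now $\mathcal T_{\rm sel}$ is known, while $\mu$ and $\mathbb P$ can only be observed by running episodes. Let $n(\nu)$ count the listed trajectories that extend a segment $\nu$. The *balanced policy* plays action $a$ at prefix $u$ with probability $n(ua)/n(u)$, and acts arbitrarily off the prefix tree. This exploration rule comes from extensive-form games [Farina et al., 2020, Fiegel et al., 2023]. We run it, fit a Markov model to the observed frequencies, and apply Algorithm 1 to that model.

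**Theorem 4.** *With $O(M\varepsilon^{-2}\log(M/\zeta))$ episodes of the balanced policy, one obtains a controller of value at least $\mathrm{OPT}_{m_0}-\varepsilon$ with probability at least $1-\zeta$. The asymptotic memory and planning-time bounds of Theorem 3 still hold.*

**Remark.** An $M$-armed Bernoulli bandit is an instance with $H=2$, so $\Omega(M/\varepsilon^2)$ episodes are necessary [Mannor and Tsitsiklis, 2004]. The proof is in Appendix A.5.

## 6 Conclusions and Future Work

Under the stated hypotheses, matching the best Markov policy takes memory $M^{1-o(1)}$ in polynomial time and $M^{1/2\pm o(1)}$ in quasi-polynomial time. The upper bounds are unconditional.

Three limitations remain. The lower bound at exponent $1/2$ uses an average-case hypothesis, and we do not know how to derive it from ETH. The planner needs a memory update that sees the new state. Finally, the replay program is too large for practical use as stated, and it would be useful to know when a few replays suffice.

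## References

- S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
- V. R. Asadi, A. Hasegawa, and F. Le Gall. Multi-prover interactive proof systems with leakage. arXiv:2605.09872, 2026.
- F. Bacchus, C. Boutilier, and A. Grove. Rewarding behaviors. *AAAI*, 1996.
- B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.
- E. M. Bovy, C. Probine, M. Suilen, U. Topcu, and N. Jansen. On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010, 2026.
- F. Brandão and A. Harrow. Quantum de Finetti theorems under local measurements with applications. *STOC*, 2013.
- P. Chalermsook, B. Laekhanukit, and D. Nanongkai. Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses. *FOCS*, 2013. arXiv:1308.2617.
- G. Farina, C. Kroer, and T. Sandholm. Stochastic regret minimization in extensive-form games. *ICML*, 2020.
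- V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *STOC*, 2015. Full version arXiv:1311.4821.
- C. Fiegel, P. Ménard, T. Kozuno, R. Munos, V. Perchet, and M. Valko. Adapting to game trees in zero-sum imperfect information games. *ICML*, 2023.
- P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.
- D. Koller and N. Megiddo. The complexity of two-person zero-sum games in extensive form. *Games Econ. Behav.*, 1992.
- D. Koller, N. Megiddo, and B. von Stengel. Efficient computation of equilibria for extensive two-person games. *Games Econ. Behav.*, 1996.
- P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.
- Y. Li, E. Liu, and L. F. Yang. Trajectory Graph Learning: Aligning with long trajectories in reinforcement learning without reward design. *NeurIPS*, 2025.
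- S. Mannor and J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.
- D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *J. ACM*, 2010.
- L. Rohwedder and R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.
- A. Samorodnitsky and L. Trevisan. A PCP characterization of NP with optimal amortized query complexity. *STOC*, 2000.
- R. Toro Icarte, T. Klassen, R. Valenzano, and S. McIlraith. Reward machines: Exploiting reward function structure in reinforcement learning. *JAIR*, 2022.

## A Technical Appendices

Symbols introduced inside a proof are local to it.

### A.1 Tools for the Lower Bounds

**Lemma 1 (Sampling).** *Let $Z_1,\dots,Z_X$ be independent. Let $\mathcal F$ be a family of at most $2^d$ sets with $\Pr[Z_i\in F]\le1/8$ for all $i$ and all $F\in\mathcal F$. If $X\ge32d$, then with probability at least $1-(2/e)^d$, every $F\in\mathcal F$ contains fewer than $X/4$ of the $Z_i$.*

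*Proof.* By Hoeffding's inequality, each $F$ fails with probability at most $e^{-X/32}\le e^{-d}$. Take a union bound. ∎

**Lemma 2** (Samorodnitsky and Trevisan [2000], Moshkovitz and Raz [2010]; see Chalermsook et al. [2013, Theorem 4.2]). *For every $\lambda$ there are integers $\ell,w\ge2$ and a polynomial-time reduction from 3SAT formulas of size $n$ to systems of $N=n^{1+o(1)}$ Boolean constraints with these properties:*

- *Each constraint reads at most $\ell$ variables and has at most $w$ satisfying assignments.*
- *If the formula is satisfiable, some assignment satisfies at least half of the constraints.*
- *Otherwise, every assignment satisfies at most a $w^{-\lambda}$ fraction.*

Both reductions pad $\mathcal T_{\rm sel}$ to a prescribed size with trajectories that start in new states of initial probability zero. Their transitions do not depend on actions. An action of the wrong type never occurs in a listed trajectory, so replacing it cannot decrease the value. We therefore assume that controllers give well-formed answers.

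### A.2 Proof of Theorem 1

**Step 1: Parameters.** Let $\kappa=\lceil5/\gamma\rceil$. Apply Lemma 2 with $\lambda=4(\kappa+3)$, and put $\rho=w^{-\lambda}$. Repeat variables so that each constraint has exactly $\ell$ slots, and discard unused variables.

We partition the variables into *blocks*. The *weight* of a block is the fraction of the $\ell N$ slots that its variables occupy.

- For (a), use singleton blocks, $\delta=1/(\ell N)$, and a multiple $t$ of $4$ with $t=\Theta(\log N)$ and a large enough implied constant.
- For (b), use $t=4\lceil\sqrt{\ell N}\rceil$, at most $t$ blocks of at most $t$ variables each, and $\delta=\rho/\ell$.

For large $N$, both choices satisfy
$$32\ell N\le2^t,\qquad 100e^{-t/8}\le\delta/4,\qquad \ell\delta\le\rho.$$
In both cases there are at most $4^t$ pairs of a block and an assignment to it. Also, at most $2^t$ sets of blocks have total weight below $\delta$; in case (a), only the empty set does. Put $m=w^{\kappa t}$ and $X=32\ell Nm$.

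**Step 2: The instance.** A *test* is a $t$-tuple of independent uniform constraints. Draw $X$ independent tests. A *claim* for a test chooses $t/4$ of its positions and a satisfying assignment for each chosen constraint. An episode has three steps.

1. The state is a uniform index of one of the $X$ tests. The action is a claim for that test.
2. The state is a single hub, with a dummy action.
3. The state is a block, drawn according to weight. The action is an assignment to that block.

A trajectory is listed if its final assignment agrees with every claimed assignment on the variables they share. The number of listed trajectories is at most
$$X\cdot2^tw^{t/4}\cdot4^t\le mw^{5t}.$$
Pad to $M=w^{(\kappa+5)t}$. Then $M^{1-\gamma}\le m$ and $I=\mathrm{poly}(M)$.

**Step 3: Satisfiable formulas.** Let $\phi$ satisfy at least half of the constraints. A Markov policy that claims and answers according to $\phi$ succeeds surely on every test with at least $t/4$ satisfied positions. A random test lacks this property with probability at most $e^{-t/8}$. By Markov's inequality, $\mathrm{OPT}_1\ge1-\delta/4$ with probability at least $0.99$.

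**Step 4: Unsatisfiable formulas.** An assignment $\phi$ *fools* a test if, for some claim, the set $B$ of blocks on which $\phi$ contradicts the claim has weight below $\delta$. In that case each claimed constraint is satisfied by $\phi$ or reads a variable in $B$. For fixed $\phi$ and $B$, a uniform constraint has this property with probability at most $\rho+\ell\delta\le2\rho$. A union bound over $B$ and the claimed positions gives
$$\Pr[\phi\text{ fools a random test}]\le 2^t\cdot2^t(2\rho)^{t/4}\le\frac1{8m}.$$
There are at most $2^{\ell Nm}$ lists of $m$ assignments. By Lemma 1, with probability $1-o(1)$, the members of each list together fool fewer than $X/4$ of the tests.

Now take any $m$-controller. Its memory state at the hub determines its answer at every block, and hence a full assignment. This gives a list of $m$ assignments. On a test fooled by none of them, the controller fails with probability at least $\delta$. Thus $\mathrm{OPT}_m\le1-3\delta/4$.

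**Step 5: Conclusion.** Run a planner with error at most $\delta/4$, and accept if its output has value at least $1-\delta/2$. This decides 3SAT with bounded error.

In case (a), $M=\mathrm{poly}(n)$, and the constant in $t$ can be chosen so that $M^{-\gamma}\le\delta/4$. Both assertions of (a) follow. In case (b), $\varepsilon=\delta/4$ is constant and $\log M=O(\sqrt N)$. For $0\le c<1$ the total time would be $2^{O(N^{(1+c)/2})}=2^{o(n)}$, contradicting randomized ETH. ∎

### A.3 Proof of Theorem 2

**Step 1: Parameters.** Fix an integer $D\ge\max\{8,\,3/\gamma,\,6/(1-\alpha)\}$. Set $\kappa_0=\lfloor\alpha D\rfloor$ and $\kappa=\lfloor(D+\kappa_0)/2\rfloor-2$. Then
$$\kappa\ge\tfrac{1+\alpha}2D-3,\qquad \max\{1,\kappa_0\}\le\kappa\le D,\qquad 2\kappa-\kappa_0+4\le D.$$
Take $r$ from Hypothesis 1 with $C=2D+2$. Choose $k\ge r$ so large that $w=(2k)^r$ satisfies
$$w/2^k\le\rho:=w^{-8(D+2)}.$$
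Evaluate a uniform polynomial of degree less than $r$ at $k$ distinct points of the field of size $2^{\lceil\log_2k\rceil}$, and keep one bit of each value. This defines an $r$-wise uniform distribution $Q$. Its support $\mathcal C$ has at most $w$ elements, so a uniform string lies in $\mathcal C$ with probability at most $\rho$.

Given $n$, let $t$ be the least multiple of $8$ with $w^t\ge n$. Put
$$m_0=w^{\kappa_0t},\qquad m=w^{\kappa t},\qquad M=w^{Dt},$$
$$J=\lceil3\ln(8m^k)/\rho\rceil,\qquad N=32nJm/m_0,\qquad X=32kJm/m_0.$$
Then $m_0\le M^\alpha$, $m\ge M^{(1+\alpha)/2-\gamma}$, and $M=\mathrm{poly}(n)$. Moreover $t\le J\le Kt$ for a constant $K$. Set $\delta=1/(8kK)$ and $\varepsilon=\delta/8$.

**Step 2: The instance.** A *batch* consists of independent uniform scopes $v_e$, $e\in[N]$, together with strings $b_{e,z,j}\in\{0,1\}^k$ for $z\in[m_0]$ and $j\in[J]$. In a *null batch*, the strings are independent and uniform. In a *planted batch*,
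$$b_{e,z,j}=\phi_{z,j}|_{v_e}\oplus y_{e,z,j},$$
with independent uniform secrets $\phi_{z,j}$ and independent $y_{e,z,j}\sim\frac12Q+\frac12\mathrm{Unif}$.

Given a batch, draw an independent uniform $t$-element set $U_{e,z,l}\subseteq[J]$ for each $(e,z,l)\in[N]\times[m_0]\times[X]$. An episode has four steps.

1. The state is a uniform triple $(e,z,l)$. The action *claims* a subset $U'\subseteq U_{e,z,l}$ of size $t/4$ and a word $y_j\in\mathcal C$ for each $j\in U'$.
2. The state is $e$, with a dummy action.
3. The state is the variable $v_{e,i}\in[n]$ for a uniform $i\in[k]$, with a dummy action.
4. The state is $(v_{e,i},j)$ for a uniform $j\in[J]$. The action is a bit.

The trajectory determines $i$, because the entries of a scope are distinct. It is listed if $j\notin U'$ or the final bit equals $(b_{e,z,j}\oplus y_j)_i$. For large $n$, the number of listed trajectories is at most
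$$Nm_0X\cdot2^tw^{t/4}\cdot2kJ=2048k^2J^3\cdot n\cdot2^tw^{t/4}\cdot\frac{m^2}{m_0}\le w^{4t}\frac{m^2}{m_0}\le M.$$
Pad to $M$.

**Step 3: Planted batches.** Consider the $m_0$-controller that stores $z$ and answers $\phi_{z,j}(v)$ at state $(v,j)$. When possible, it claims the true words $y_{e,z,j}$ at $t/4$ positions where they lie in $\mathcal C$. It then succeeds surely. Each position qualifies independently with probability at least $1/2$. As in Appendix A.2, with probability at least $0.99$ and for large $n$,
$$\mathrm{OPT}_{m_0}\ge1-100e^{-t/8}\ge1-\delta/8.$$

**Step 4: Null batches.** For a binary $k\times J$ matrix $W$ with columns $W_j$, let
$$G_{e,z}(W)=\{j:W_j\oplus b_{e,z,j}\in\mathcal C\}.$$

A *list system* gives each variable a list of $m$ strings in $\{0,1\}^J$. There are $2^{nmJ}$ such systems. Call $(e,z)$ *exceptional* for a system if $|G_{e,z}(W)|>2\rho J$ for some $W$ whose $i$-th row belongs to the list of $v_{e,i}$ for every $i$.

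Fix the scopes and the system. By the Chernoff bound, a pair is exceptional with probability at most $m^ke^{-\rho J/3}\le1/8$. The $Nm_0=32nmJ$ pairs use independent strings. By Lemma 1, with probability $1-o(1)$, every system has fewer than a quarter of the pairs exceptional.

Now fix the batch. A *matrix system* gives each $e$ a list of $m$ matrices. There are $2^{NmkJ}$ such systems. Call $(e,z,l)$ *lucky* for a system if some matrix $W$ in the list of $e$ has
$$|G_{e,z}(W)|\le2\rho J\quad\text{and}\quad|G_{e,z}(W)\cap U_{e,z,l}|\ge t/8.$$
Over the choice of $U_{e,z,l}$, this has probability at most $m2^t(2\rho)^{t/8}\le1/8$. There are $Nm_0X=32NmkJ$ triples. By Lemma 1, with probability $1-o(1)$, every system has fewer than a quarter of the triples lucky.

Every $m$-controller defines one system of each kind. Its memory at a variable in step 3 determines its $J$ possible final answers, which gives a list system. Its memory at $e$ in step 2 determines its memory at each of the $k$ successors. This gives $m$ matrices for each $e$, with rows taken from those lists.

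At least half of the initial states are neither lucky nor attached to an exceptional pair. From such a state, let $W$ be the matrix used by the controller. At least $t/8$ claimed positions $j$ lie outside $G_{e,z}(W)$. For each of them, $W_j\ne b_{e,z,j}\oplus y_j$, so the final answer is wrong for at least one $i$. The failure probability is thus at least $t/(8kJ)\ge\delta$. Hence $\mathrm{OPT}_m\le1-\delta/2$.

**Step 5: Reduction to one secret.** Suppose the planner exists. Run it on the instance, and accept if its output has value at least $1-\delta/4$. Planted batches are accepted with probability at least $0.66$, and null batches with probability $o(1)$.

Order the $\Gamma=m_0J$ pairs $(z,j)$ and call them *layers*. Given $N$ samples $(v_e,b_e)$ of unknown type, choose a uniform layer and a uniform $\psi\in\{0,1\}^n$. Fill that layer with $b_e\oplus\psi|_{v_e}$. On the same scopes, generate the earlier layers as planted and the later layers as null.

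The shift $\psi$ makes the secret uniform. By telescoping over layers, the acceptance probability on planted samples exceeds that on null samples by at least $1/(2\Gamma)$, for every secret. Estimate it with $O(\Gamma^2)$ fresh repetitions, and compare with an estimate from self-generated null samples. This distinguishes the two cases with probability at least $2/3$, in quasi-polynomial time. For large $n$, it uses
$$O(N\Gamma^2)=O(nJ^3mm_0)\le n^{2D+2}$$
samples, contradicting Hypothesis 1. ∎

### A.4 Proof of Theorem 3

**Step 1: The program is a relaxation.** Take an $m_0$-controller. Let $x$ be the indicator of the segments it follows, which satisfies (L1).

Fix a node $v$. For $c\in[m_0]$, let $\chi_c$ be the indicator flow of the segments it follows when started at $v$ with memory $c$. Define a distribution $d_c$ on $\Omega_v$ by $d_c(\sigma)=q(\sigma)\chi_c(\sigma)$, with the remaining mass on $\bot$. For $\omega\in\Omega_v^j$, set
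$$Y_v=\frac1{m_0}\sum_c d_c^{\otimes k},\qquad r_{v,\omega}=\frac1{m_0}\sum_c d_c^{\otimes j}(\omega)\,\chi_c,\qquad Y_u=x(u)\,d_{c(u)}^{\otimes k}.$$
Here $c(u)$ is the memory state after reading the states of $u$. These choices satisfy (L2). They also satisfy (L3), since $x(u\sigma)=x(u)\chi_{c(u)}(\sigma)$. Therefore $\mathrm{LP}\ge\mathrm{OPT}_{m_0}$.

**Step 2: Memory.** Every prefix $u$ of $\mathcal T^+$ has $x(u),p(u)\in[\delta/M,1]$. So there are at most $\Lambda^2$ classes.

At a given node, the controller needs one memory state for each configuration of the following two kinds:

1. a live unreleased prefix ending at that node;
2. a token $(\omega,S)$, together with an initial segment of a member of $S$ ending at that node.

A configuration determines the action; for the second kind, this holds because $S$ is compatible. The configuration and the next state determine the next configuration. In particular, the update replaces a released prefix by its token immediately, so released prefixes are never stored. Memory labels can be reused at different nodes.

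Each node has at most $(g-1)\Lambda^2\le R\Lambda$ configurations of the first kind.

The number of the second kind is at most $\sum|S|$, summed over all tokens. A token of class $(\xi,\beta)$ has $q(S)\le1$, so step 3 of the algorithm gives $|S|\le M\xi\beta/\delta$. Since $L\le3m_0\ln(1/\delta)/\xi$, its whole group contributes at most
$$3m_0M\beta\ln(1/\delta)/\delta=R^2\beta/2.$$

All released prefixes are selected, and none extends another. They are therefore disjoint events under the history-dependent policy obtained by rounding $x$, which gives
$$\sum_{u\text{ released}}p(u)\le1.\tag{1}$$
A group has weight at least $g\beta/2$, so (1) implies $\sum_{\rm groups}\beta\le2/g$. There are thus at most $R^2/g\le R\Lambda$ configurations of the second kind. In every trial, $2R\Lambda$ memory states suffice.

**Step 3: An accepted token is almost as good as the prefix.** For a prefix $u$ of $\mathcal T^+$ ending at $v$, define
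$$B_u=\{\sigma:u\sigma\in\mathcal T^+\},\qquad W_u=\sum_{\sigma\in B_u}q(\sigma)\frac{x(u\sigma)}{x(u)}.$$
Consider the probability distributions $P=Y_v$ and $Q=Y_u/x(u)$. By (L3), $Q(\omega_j\in B_u)=W_u$ for every $j$. In particular, $W_u\le1$.

The prefix $u$ accepts a token with probability $x(u)/m_0$. Conditioned on acceptance, $\omega\sim Q$, the index $j$ is still uniform and independent, and the law of $S$ given $(\omega,j)$ is unchanged.

Every $\sigma\in B_u$ satisfies
$$\delta/M\le p(u)q(\sigma)x(u\sigma)\le\beta\xi\,q(\sigma).$$
So the threshold in step 3 of the algorithm removes no member of $B_u$. By (L2),
$$\mathbb E[q(S\cap B_u)\mid\omega,j]=\sum_{\sigma\in B_u}q(\sigma)\frac{r_{v,\omega_{<j}}(\sigma)}{Y_v(\omega_{<j})}=P(\omega_j\in B_u\mid\omega_{<j}).\tag{2}$$

Write $P_j$ and $Q_j$ for the conditional laws of $\omega_j$ given $\omega_{<j}$. By (L3), $Q\le(m_0M/\delta)P$. The chain rule for relative entropy gives
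$$\sum_{j=1}^k\mathbb E_{Q}\,\mathrm{KL}(Q_j\,\|\,P_j)=\mathrm{KL}(Q\,\|\,P)\le\ln(m_0M/\delta).$$
Pinsker's and Jensen's inequalities then give
$$\frac1k\sum_{j=1}^k\mathbb E_Q\,\mathrm{TV}(Q_j,P_j)\le\sqrt{\frac{\ln(m_0M/\delta)}{2k}}\le\delta.$$
Since $\mathbb E_Q\,Q_j(B_u)=W_u$, averaging (2) shows that an accepted token has $\mathbb E\,q(S\cap B_u)\ge W_u-\delta$.

The probability that $u$ accepts no token is at most $(1-\xi/(2m_0))^L\le\delta$. Given that it accepts one, the first accepted token has the conditional law just analyzed. Thus, conditioned on any outcome of the grouping in which $u$ is released,
$$\mathbb E\,q(S_u\cap B_u)\ge W_u-2\delta.\tag{3}$$

**Step 4: Value.** Let $F$ be the set of selected trajectories in $\mathcal T^+$ with no released prefix. The controller follows every member of $F$. It also follows $u\sigma$ whenever $u$ is released and $\sigma\in S_u\cap B_u$. These listed trajectories are all distinct. By (3) and (1),
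$$\mathbb E\,V(\pi)\ge\mathbb E\Big[p(F)+\sum_{u\text{ released}}p(u)W_u\Big]-2\delta.\tag{4}$$

Whether a prefix ending at step $h$ is released depends only on the actions picked before step $h$. Given that $u$ is released, a trajectory $\tau\in\mathcal T^+$ extending $u$ is therefore selected with probability $x(\tau)/x(u)$. A selected trajectory either belongs to $F$ or has exactly one released prefix. Hence
$$x(\tau)=\Pr[\tau\in F]+\sum_{u\text{ prefix of }\tau}\Pr[u\text{ is released}]\,\frac{x(\tau)}{x(u)}.$$
Multiply by $p(\tau)$ and sum over $\mathcal T^+$. The right side becomes the expectation on the right of (4). The left side is at least $\mathrm{LP}-\delta$, because each trajectory outside $\mathcal T^+$ contributes less than $\delta/M$ to $\mathrm{LP}$. Thus
$$\mathbb E\,V(\pi)\ge\mathrm{LP}-3\delta.$$

**Step 5: Time.** Since $0\le V(\pi)\le1$, each trial achieves value at least $\mathrm{LP}-4\delta=\mathrm{LP}-\varepsilon$ with probability at least $\delta$. The expected number of trials is at most $1/\delta$. The value is computed exactly by running $\pi$ along the $M$ listed trajectories. Solving the program and performing a trial take expected time $M^{O(k)}\mathrm{poly}(I)$, and $k=O(\varepsilon^{-2}\log(M/\varepsilon))$. ∎

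### A.5 Proof of Theorem 4

**Step 1: Exploration.** Let $y(\nu)$ be the product of the balanced policy's action probabilities along $\nu$. For every compatible $S\subseteq\mathcal T_{\rm sel}$ and every prefix $u$,
$$\sum_{\tau\in S\text{ extending }u}\frac{y(u)}{y(\tau)}\le n(u).$$
This follows by backward induction. All the trajectories in the sum take the same action $a$ at $u$. We have $y(u)/y(ua)=n(u)/n(ua)$. Finally, $n(ua)=\sum_{s'}n(uas')$ before the last step, and $n(ua)=1$ at the last step. Summing over initial states gives
$$\sum_{\tau\in S}1/y(\tau)\le M.\tag{5}$$

Put $\eta=\varepsilon/(32\sqrt M)$ and run $\lceil\eta^{-2}\ln(2M/\zeta)\rceil$ episodes. The empirical frequency $f(\tau)$ has mean $y(\tau)p(\tau)$. The relative entropy between Bernoulli laws with means $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$. By the Chernoff bound and a union bound, with probability at least $1-\zeta$, every listed $\tau$ satisfies
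$$\Big|\sqrt{p(\tau)}-\sqrt{f(\tau)/y(\tau)}\Big|\le\eta/\sqrt{y(\tau)}.\tag{6}$$
Assume this event from now on.

**Step 2: Fitting a Markov model.** Take as variables the logarithms of the initial and transition probabilities that occur in listed trajectories. Require the entries of each distribution to sum to at most one, and require (6) for the resulting weights with $2\eta$ in place of $\eta$. The first constraints are convex in these variables, and the second are linear. With $\iota=\eta^2/(4H)$, restrict each variable to $[\ln(\iota/M)-1,\,0]$.

This feasible set contains a cube of side $2\iota$. To see this, replace each true entry $\theta$ by $(1-2\iota)\theta+\iota/M$, and multiply it by any factor in $[e^{-\iota},e^{\iota}]$. Each distribution has at most $M$ relevant entries, so its sum is at most $(1-\iota)e^\iota\le1$. Each entry moves by at most $4\iota$. Each trajectory weight therefore moves by at most $4H\iota=\eta^2$, and its square root by at most $\eta$.

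The ellipsoid method thus finds a feasible point in polynomial time. Round the probabilities down to nonnegative rationals within $\iota$, and send unused mass to a dummy state. The resulting MDP has weights $\hat p$ with
$$\big|\sqrt{\hat p(\tau)}-\sqrt{p(\tau)}\big|\le4\eta/\sqrt{y(\tau)}.$$

**Step 3: Planning.** For every compatible $S$, the Cauchy–Schwarz inequality and (5) give
$$|\hat p(S)-p(S)|\le4\eta\sqrt M\,\Big(\sqrt{\hat p(S)}+\sqrt{p(S)}\Big)\le8\eta\sqrt M=\varepsilon/4.$$
The listed trajectories followed by a controller form a compatible set that does not depend on the dynamics. So the values of every controller in the two models differ by at most $\varepsilon/4$. Running Algorithm 1 on the fitted model with error $\varepsilon/2$ gives true value at least $\mathrm{OPT}_{m_0}-\varepsilon$. ∎
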